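# A cautious BFGS algorithm that almost surely converges to second-order stationary points of coercive analytic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We change the threshold in the cautious BFGS update and combine it with an Armijo-type backtracking line search. The resulting algorithm uses only function values and gradients. For every real analytic function with bounded level sets, its iterates converge to a single stationary point. For almost every choice of the initial point and the initial matrix, the Hessian at that point is positive semidefinite. The saddle points avoided may be degenerate and need not be isolated.

We also prove a dichotomy for every infinite run on such a function. The unit step is eventually accepted, and either the convergence is Q-superlinear, or the matrix is eventually constant and the convergence is sublinear. The first alternative holds whenever the Łojasiewicz exponent at the limit is 1/2. The main tool is a monotonicity inequality for the BFGS update that is valid for singular and indefinite Hessians.

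**Keywords:** nonconvex optimization; cautious BFGS; Armijo line search; strict saddle point; Łojasiewicz inequality; superlinear convergence

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is twice continuously differentiable and need not be convex. Write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$. Given a symmetric positive definite matrix $B_k$, the BFGS method takes the step

$$B_kd_k=-g_k,\qquad x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$

It then uses $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$ in the formula

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.\tag{3}$$

This method can fail on nonconvex functions [1–3]. Li and Fukushima [4] introduced the cautious update

$$B_{k+1}=\begin{cases}U(B_k,s_k,y_k),&\text{if } y_k^Ts_k\ge\tau_k\|s_k\|^2,\\ B_k,&\text{otherwise},\end{cases}\tag{4}$$

with $\tau_k=\kappa\|g_k\|^\gamma$, and proved that $\liminf\|g_k\|=0$. Wan, Huang and Zheng [5] obtained the same conclusion with a modified Armijo-type line search. Their paper is our starting point.

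This conclusion does not say that the iterates converge, and it does not distinguish minimizers from saddle points. The latter is a real concern, because (4) discards every observation of negative curvature. Call a stationary point a *strict saddle point* if its Hessian has a negative eigenvalue, and a *second-order stationary point* otherwise.

Both questions are well understood for gradient descent. On analytic functions, convergence of the iterates follows from the Łojasiewicz inequality [6, 7]. With a small constant step, strict saddle points are avoided from almost every initial point, even if they are not isolated [8, 9]. Muşat and Boumal proved avoidance for a backtracking rule designed so that the step size becomes constant [10], and for prescribed step-size schedules [11].

For limited-memory quasi-Newton methods, stationarity of all cluster points is proved in [12], and convergence under the Kurdyka–Łojasiewicz property in [13]. We know of no saddle avoidance theorem for a BFGS method in the literature. The stable manifold theorem does not apply directly, since (3) is singular at $s=0$ and both (4) and the line search are discontinuous.

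We keep the form (4) and change only the threshold $\tau_k$. For every real analytic $f$ with bounded level sets, we prove the following.

1. Every run stops at a stationary point or converges to one.
2. In every infinite run, $B_k$ and $B_k^{-1}$ are bounded and $\alpha_k=1$ for large $k$. Either the convergence is Q-superlinear or $B_k$ is eventually constant. The former holds if the Łojasiewicz exponent at the limit is $1/2$, even when the Hessian there is singular.
3. For almost every pair $(x_0,B_0)$, the final point or limit is second-order stationary.

No assumption is made on the rank of the Hessian or on the set of stationary points.

The new ingredient is Lemma 2(i). It concerns the part of $g_k^TB_k^{-1}g_k$ carried by the eigendirections of nonpositive curvature. On a quadratic function this quantity never decreases, whatever the step size and whether or not the update is skipped. It lets us treat flat and negative directions together.

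Section 2 states the algorithm, and Section 3 contains the convergence analysis. Section 4 applies the results to matrix factorization. Section 5 concludes.

## 2 A trace-dependent threshold and the cautious BFGS algorithm

Put

$$H_k=B_k^{-1},\qquad h_k=g_k^TH_kg_k=-g_k^Td_k=d_k^TB_kd_k.$$

Fix $\rho\in(0,1)$, $\sigma>0$ and $\mu\ge0$ with $\sigma(2+\mu)<1$. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f_k-\sigma\alpha\Bigl(1+\frac{\mu\alpha}{2}\Bigr)h_k.\tag{5}$$

For a fixed $\kappa>0$, we use in (4) the threshold

$$\tau_k=\frac{\kappa\,(\operatorname{tr}B_k+\operatorname{tr}H_k)}{m_k},\qquad m_k=\log\Bigl(e+\frac1{\|g_k\|}\Bigr).\tag{6}$$

We call $k$ an *update* if the first case of (4) occurs. Below, $c$ and $C$ denote positive constants that are independent of $k$ and may change from one occurrence to the next.

**Proposition 1** *Suppose that $\Omega=\{x:f(x)\le f_0\}$ is bounded. As long as $g_k\ne0$, the iteration (2), (4)–(6) is well defined, $B_k$ is positive definite, and*

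$$f_k-f_{k+1}\ge\sigma\alpha_kh_k,\qquad \alpha_k\ge\frac{c}{1+\|H_k\|}.\tag{7}$$

*If $k$ is an update, then $\|B_{k+1}\|\le Cm_k$ and $\|H_{k+1}\|\le Cm_k^2$.*

*Proof* Let $L$ be a Lipschitz constant of $g$ on a ball containing all points within distance one of $\Omega$. We have $\|d_k\|^2\le\|H_k\|h_k$. Hence, if $\alpha\|d_k\|\le1$ and $\alpha L\|H_k\|\le1$, then

$$f(x_k+\alpha d_k)\le f_k-\alpha h_k/2,$$

which implies (5) for $\alpha\le 1$. Since $\|d_k\|\le C\|H_k\|$, this proves (7).

At an update $y_k^Ts_k>0$, so positive definiteness is preserved. Moreover,

$$\frac{\kappa\max\{1,\|B_k\|,\|H_k\|\}}{m_k}\le\tau_k\le L.$$

Therefore $\|B_{k+1}\|\le\|B_k\|+L^2/\tau_k\le Cm_k$. The inverse of (3) is

$$U(B,s,y)^{-1}=\Bigl(I-\frac{sy^T}{y^Ts}\Bigr)B^{-1}\Bigl(I-\frac{ys^T}{y^Ts}\Bigr)+\frac{ss^T}{y^Ts}.\tag{8}$$

Thus $\|H_{k+1}\|\le4L^2\|H_k\|/\tau_k^2+1/\tau_k\le Cm_k^2$. □

**Remark 1** For $\mu=0$, (5) is the classical Armijo rule. In general it is the rule of [5] with the curvature estimate $L_k=d_k^TB_kd_k/\|d_k\|^2$, for which the first trial step equals one. The authors of [5] estimate $L_k$ by a secant quotient instead.

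**Remark 2** An implementation that stores $H_k$ can evaluate (6) in $O(n)$ operations, since an update changes $\operatorname{tr}B_k$ by $\|y_k\|^2/y_k^Ts_k-\|g_k\|^2/h_k$. Safeguards that bound the matrices in terms of the gradient norm are also used in [12].

**Algorithm 1** (Cautious BFGS algorithm with a trace-dependent threshold)

Step 1. Select $x_0$, a symmetric positive definite $B_0$, and $\rho,\sigma,\mu,\kappa$ as above. Put $k=0$.

Step 2. Stop if $g_k=0$.

Step 3. Compute $d_k=-H_kg_k$.

Step 4. Find $\alpha_k$ by (5), and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 5. Obtain $B_{k+1}$ from (4) and (6). Increase $k$ by one and go to Step 2.

## 3 Global convergence

**Assumption 1**

1. Every level set $\{x:f(x)\le a\}$ is bounded.
2. The Hessian of $f$ is locally Lipschitz continuous.
3. For every stationary point $\bar x$ there are $\theta\in[1/2,1)$ and $C$ such that $|f(x)-f(\bar x)|^\theta\le C\|g(x)\|$ near $\bar x$.

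We call $\theta$ a Łojasiewicz exponent at $\bar x$. Every real analytic function satisfies the second and third conditions [6].

In Sections 3.1–3.3 we suppose that Assumption 1 holds and fix an infinite run of Algorithm 1. Constants may depend on this run.

### 3.1 Convergence of the iterates

Put

$$f^*=\lim f_k,\qquad F_k=f_k-f^*>0,\qquad \ell_k=2+\log(F_0/F_k).$$

Then $\ell_k$ increases to infinity. We call a sequence *negligible* if it is bounded by $Ce^{-c\ell_k}$, and we write $\varepsilon_k$ for any bound of this form. A negligible sequence remains negligible after taking a square root or multiplying by $\ell_k^C$.

**Lemma 1** *The iterates converge to a stationary point $x^*$. Moreover,*

$$\|B_k\|,\ \|H_k\|,\ \|B_{k+1}\|,\ \|H_{k+1}\|,\ \alpha_k^{-1}\le\ell_k^C,\tag{9}$$

$$cF_k^\theta\le\|g_k\|\le\ell_k^CF_k^{1/2},\qquad \sum_{j\ge k}\|s_j\|\le\varepsilon_k\tag{10}$$

*for some $\theta\in[1/2,1)$.*

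*Proof* Let $0<\eta<1/2$. As long as all gradient norms exceed $\eta$, Proposition 1 shows that each iteration reduces $f$ by at least $c\eta^2/\log^3(1/\eta)$. Hence $\|g_k\|\le\eta$ for some $k=O(\eta^{-2}\log^3(1/\eta))$. In particular, $\liminf\|g_k\|=0$.

The inequality in Assumption 1(3) holds trivially near nonstationary points. Cover the compact set $\{f=f^*\}$ by finitely many neighborhoods on which it holds, and take the largest exponent. All but finitely many iterates lie in these neighborhoods, so $F_k^\theta\le C\|g_k\|$ for all $k$.

It follows that $m_k\le C\ell_k$. Proposition 1 and the monotonicity of $\ell_k$ give (9). The upper bound for $\|g_k\|$ follows from $\sigma\alpha_kh_k\le F_k$.

We finish with the argument of [7]. By (7) and (9),

$$F_k-F_{k+1}\ge\ell_k^{-C}\|g_k\|\|s_k\|.$$

For a fixed $\theta'\in(\theta,1)$, this yields

$$\|s_k\|\le CF_k^{-\theta'}(F_k-F_{k+1})\le C\bigl(F_k^{1-\theta'}-F_{k+1}^{1-\theta'}\bigr).$$

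Summation completes (10) and proves convergence. The limit is stationary because $\liminf\|g_k\|=0$. □

Let $A=\nabla^2f(x^*)$. By (10) and the Lipschitz continuity of the Hessian,

$$\|y_k-As_k\|\le\varepsilon_k\|s_k\|,\qquad \bigl|f_{k+1}-f_k-g_k^Ts_k-\tfrac12s_k^TAs_k\bigr|\le\varepsilon_k\|s_k\|^2.\tag{11}$$

At an update $y_k^Ts_k=s_k^TB_{k+1}s_k$. Hence, for all large updates $k$,

$$s_k^TAs_k\ge\ell_k^{-C}\|s_k\|^2.\tag{12}$$

### 3.2 Monotone quantities for an arbitrary Hessian

For a positive definite $B$, choose a basis $v_1,\dots,v_n$ with

$$Av_i=\lambda_iBv_i,\qquad v_i^TBv_j=\delta_{ij}.$$

The numbers of positive, zero and negative $\lambda_i$ depend only on $A$. For a vector $g$, put $w_i=(g^Tv_i)^2$, so that $h:=g^TB^{-1}g=\sum_iw_i$. Define

$$\omega=\sum_{\lambda_i\le0}w_i,\qquad E=\sum_{\lambda_i>0}\frac{w_i}{\lambda_i},\qquad \Psi=\sum_{\lambda_i\ne0}\Bigl(\frac1{\lambda_i}-1\Bigr)^2,$$

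$$G=\sum_{\lambda_i>0}\lambda_iBv_iv_i^TB+\sum_{\lambda_i\le0}Bv_iv_i^TB.$$

Let $\nu_1\le\dots\le\nu_p$ be the reciprocals of the nonzero $\lambda_i$. None of these quantities depends on the choice of basis.

We first examine one step on a quadratic function with Hessian $A$.

**Lemma 2** *Let $g\ne0$, $\alpha>0$, $s=-\alpha B^{-1}g$, $y=As$ and $g^+=g+y$. Let either $B^+=B$, or $y^Ts>0$ and $B^+=U(B,s,y)$. Mark the quantities belonging to $(g^+,B^+)$ by a plus sign.*

*(i) In both cases $\omega^+\ge\omega$. If $B$ is updated, then*

$$\omega^+\ge\omega\Bigl(1+\frac\omega h\Bigr).\tag{13}$$

*(ii) If $B$ is updated, then each $\nu_i^+$ lies between $\nu_i$ and $1$, and*

$$\Psi^+\le\Psi-\frac{\sum_{\lambda_i\ne0}w_i(1/\lambda_i-1)^2}{\sum_{\lambda_i\ne0}w_i}.\tag{14}$$

*(iii) If $\omega=0$, then in both cases $G^+=G$ and $E^+=E+2g^Ts+s^TAs$.*

*Proof* (i) We have $(g^+)^Tv_i=(1-\alpha\lambda_i)g^Tv_i$. This proves the claim when $B^+=B$.

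For an update, consider

$$B(t)=B-tgg^T,\qquad \Phi_t(z)=g^T\bigl(A-zB(t)\bigr)^{-1}g,\qquad 0\le t\le1/h.$$

The matrix $B(t)$ is positive definite for $t<1/h$. The matrix $R=B(1/h)$ has kernel $\operatorname{span}(s)$, and $B^+=R+yy^T/y^Ts$.

The splitting $\mathbb R^n=\operatorname{span}(s)\oplus y^\perp$ is orthogonal for each of the forms $A$, $R$ and $B^+$. On $y^\perp$ the forms $R$ and $B^+$ agree, as do the linear functionals given by $g$ and $g^+$. Consequently

$$\Phi_{1/h}(z)-\frac{(g^Ts)^2}{y^Ts}=(g^+)^T(A-zB^+)^{-1}g^+-\frac{((g^+)^Ts)^2}{(1-z)\,y^Ts}.\tag{15}$$

The same splitting shows that $\det(A-zR)$ and $\det(A-zB^+)$ have the same nonpositive roots, with multiplicities. Thus the numbers of negative and of zero roots of $\det(A-zB(t))$ are constant on $[0,1/h]$.

Locally in $t$, we can therefore fix a positively oriented contour enclosing exactly the nonpositive roots. The function

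$$\omega(t)=-\frac1{2\pi \mathrm i}\oint\Phi_t(z)\,dz$$

is continuous on $[0,1/h]$. It satisfies $\omega(0)=\omega$ and, by (15), $\omega(1/h)=\omega^+$.

For $t<1/h$, write $\Phi_t(z)=\sum_iw_i/(\lambda_i-z)$ with the weights and eigenvalues of $(g,B(t))$. Since $\partial_t\Phi_t=-z\Phi_t^2$, the residue theorem gives

$$\omega'(t)=\frac1{2\pi \mathrm i}\oint z\Phi_t(z)^2\,dz=\omega(t)^2+2\sum_{\lambda_i\le0<\lambda_j}w_iw_j\frac{|\lambda_i|}{\lambda_j+|\lambda_i|}\ge\omega(t)^2.$$

Integration proves (13).

(ii) Choose coordinates in which $A=\operatorname{diag}(\hat A,0)$ with $\hat A$ nonsingular. Let hats denote leading blocks, and put $H=B^{-1}$. If $\lambda_i=0$, then $\hat v_i=0$. The other $\hat v_i$ are eigenvectors of $\hat H\hat A$ with eigenvalues $\lambda_i$, and they are orthonormal for $\hat H^{-1}$.

Since $y=(\hat A\hat s,0)$, formula (8) gives

$$(\hat H^+)^{-1}=U(\hat H^{-1},\hat s,\hat A\hat s).$$

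After a linear change of variables in the leading block, we may assume $\hat H=I$. Put

$$u=\hat s/\|\hat s\|,\qquad P=I-uu^T,\qquad S=\hat A^{-1}-I,\qquad Z=P+\frac{\hat yu^T}{\sqrt{y^Ts}}.$$

Then $(\hat H^+)^{-1}=ZZ^T$ and $Z^T\hat A^{-1}Z-I=PSP$. Hence $S$ has eigenvalues $\nu_i-1$, and $PSP$ has eigenvalues $\nu_i^+-1$.

By Cauchy interlacing, each ordered eigenvalue of $PSP$ lies between zero and the corresponding eigenvalue of $S$. Also $\|PSP\|_F^2\le\|S\|_F^2-\|Su\|^2$, which is (14).

(iii) In the basis $v_i$, we have $B=I$ and $A=\operatorname{diag}(A_1,A_2)$ with $A_1\succ0\succeq A_2$. The vectors $g$, $s$ and $y$ are supported on the first block, so an update changes only that block of $B$. Both before and after the step, $G=\operatorname{diag}(A_1,I)$, and $E$ is the quadratic form $A_1^{-1}$ evaluated at the gradient. The claim follows. □

For positive definite $A$, the monotonicity of the eigenvalues in (ii) goes back to Fletcher [14].

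We now transfer Lemma 2 to the actual run. Let $\omega_k,E_k,\Psi_k,G_k$ belong to $(g_k,B_k)$. By (9), the nonzero eigenvalues satisfy $\ell_k^{-C}\le|\lambda_i|\le\ell_k^C$. Thus

$$\omega_k\le h_k\le\omega_k+\ell_k^CE_k,\qquad E_k\le\ell_k^Ch_k.\tag{16}$$

Let $\chi_k=1$ if $k$ is an update, and $\chi_k=0$ otherwise.

**Lemma 3** *For all large $k$,*

$$\s\!\sqrt{\omega_{k+1}}\ge\sqrt{\omega_k(1+\chi_k\omega_k/h_k)}-\varepsilon_k\sqrt{h_k},\tag{17}$$

$$E_{k+1}\le(1-\ell_k^{-C})E_k+\ell_k^C\omega_k,\tag{18}$$

$$\|G_{k+1}-G_k\|\le\ell_k^C\sqrt{\omega_k/h_k}+\varepsilon_k.\tag{19}$$

*At updates, both assertions of Lemma 2(ii) hold up to an additive error $\varepsilon_k$.*

*Proof* Put $X=B^{-1/2}AB^{-1/2}$. Both $\sqrt\omega$ and $\sqrt E$ have the form $\|\varphi(X)B^{-1/2}g\|$. Similarly, $G=B^{1/2}\varphi(X)B^{1/2}$ and $\Psi=\operatorname{tr}\varphi(X)$, each for a suitable scalar function $\varphi$.

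When $\|B\|,\|B^{-1}\|\le\ell_k^C$, these functions have Lipschitz constants at most $\ell_k^C$ on the set of possible eigenvalues. For symmetric matrices,

$$\|\varphi(X)-\varphi(X')\|_F\le\operatorname{Lip}(\varphi)\|X-X'\|_F.$$

So passing between two such pairs $(g,B)$ and $(g',B')$ changes $\sqrt\omega$ and $\sqrt E$ by at most

$$\ell_k^C\bigl(\|g-g'\|+\|g\|\|B-B'\|\bigr).$$

It changes $G$, $\Psi$ and each $\nu_i$ by at most $\ell_k^C\|B-B'\|$.

Compare iteration $k$ with the step of Lemma 2 from $(g_k,B_k)$, using the same step size and the same update decision. By (11) and (12), the new gradients differ by at most $\varepsilon_k\|g_k\|$, and the new matrices by at most $\varepsilon_k$. This proves (17) and the last assertion.

Let $C_1$ be a large constant. If $\omega_k/h_k\ge\ell_k^{-C_1}$, then (18) and (19) follow from $E_{k+1}\le\ell_k^Ch_k$ and $\|G_k\|,\|G_{k+1}\|\le\ell_k^C$.

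Otherwise, start the comparison step from

$$\tilde g=\sum_{\lambda_i>0}(g_k^Tv_i)B_kv_i,$$

for which $\omega=0$ and $E=E_k$. The relative errors are now at most

$$\delta_k=\ell_k^C\sqrt{\omega_k/h_k}+\varepsilon_k,$$

with $C$ independent of $C_1$. If $C_1$ is large, (12) remains valid for the comparison step at updates. Lemma 2(iii) gives (19) and, together with (11),

$$E_{k+1}\le E_k+2(f_{k+1}-f_k)+\ell_k^C\delta_kh_k\le E_k-\sigma\alpha_kh_k.$$

Now (9) and (16) give (18). □

### 3.3 A dichotomy

**Lemma 4** *Either $\omega_k/h_k$ is negligible, or $h_k\le\ell_k^C\omega_k$ for all large $k$.*

*Proof* Let $q_k=E_k/\omega_k\in[0,\infty]$. Fix $c_0>0$ such that the factor $\varepsilon_k$ in (17) is at most $e^{-c_0\ell_k}$ for large $k$. If $q_k>e^{c_0\ell_k}$ for all large $k$, then (16) gives the first alternative.

Otherwise, take a large $k$ with $q_k\le e^{c_0\ell_k}$. By (16) and (17), $\omega_{k+1}\ge(1-\varepsilon_k)\omega_k$. With $p_k=\ell_k^C$ as in (18), we obtain

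$$q_{k+1}\le\Bigl(1-\frac1{2p_k}\Bigr)q_k+2p_k\le\max\{q_k,6p_k^2\}.$$

In particular $q_{k+1}\le e^{c_0\ell_{k+1}}$, so the argument can be repeated. Hence $q_j\le\max\{q_k,6p_j^2\}$ for all $j\ge k$. The second alternative follows from (16). □

**Lemma 5** *Suppose that $h_k\le\ell_k^C\omega_k$ for all large $k$. Then there are finitely many updates, $\alpha_k=1$ for large $k$, and*

$$\ell_{k+1}-\ell_k\le\varepsilon_k.\tag{20}$$

*Proof* By (17), for all large $k$,

$$\omega_{k+1}\ge(1-\varepsilon_k)\omega_k,\qquad\text{and}\qquad \omega_{k+1}\ge(1+\ell_k^{-C})\omega_k\ \text{ at updates}.\tag{21}$$

By (9) and (10),

$$c\ell_k\le\log(1/\omega_k)\le C\ell_k.\tag{22}$$

For a small $c>0$, (21) gives $\omega_j\ge\omega_k/2$ whenever $k\le j\le k+e^{c\ell_k}$. For these $j$, (22) gives $\ell_j\le C\ell_k$. Summing (7) over them, we find

$$F_k\ge e^{c\ell_k}\ell_k^{-C}\omega_k.$$

On the other hand, $F_k-F_{k+1}\le\ell_k^C\omega_k$. This proves (20). In particular, for each fixed $C$ and all large $k$, we have $\ell_j\le2\ell_k$ when $k\le j\le k+\ell_k^C$.

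Call the gap between consecutive updates $k<j$ *long* if $j-k>\ell_k^{C_2}$, where $C_2$ is a large constant. We claim that a sufficiently late update that ends a long gap reduces $\Psi$ by at least $1/10$.

The basis $v_i$ is fixed during the iterations $k<t\le j$. Let $a_t^2$ be the sum of the weights $w_i$ with $\lambda_i\in[1/2,3/2]$ at iteration $t$. For these eigenvalues, $|1-\alpha_t\lambda_i|\le1-\alpha_t/2$. Hence

$$a_{t+1}\le(1-\alpha_t/2)a_t+\varepsilon_t\sqrt{h_t},\qquad k<t<j.$$

Put $b_t=e^{c\ell_t}a_t/\sqrt{\omega_t}$ with $c$ small. By (20) and (21),

$$b_{t+1}\le(1-\ell_t^{-C})b_t+C,\qquad b_{k+1}\le e^{C\ell_k}.$$

If $C_2$ is large, the contribution of $b_{k+1}$ falls below one within the gap. Thus $b_j\le\ell_j^C$, and $a_j^2/h_j$ is negligible.

At iteration $j$, however, (12) gives

$$\sum_{\lambda_i\ne0}w_i\ge\ell_j^{-C}d_j^TAd_j\ge\ell_j^{-C}h_j.$$

All but a negligible fraction of this sum therefore belongs to eigenvalues outside $[1/2,3/2]$. For those, $|1/\lambda_i-1|\ge1/3$. The claim follows from (14) and Lemma 3.

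Next, starting from a late update $k$, at most $\ell_k^{C_3}$ updates can occur before the next long gap, for a suitable $C_3$. Otherwise, by (20) and (21), $\omega$ would be multiplied by at least

$$\tfrac12\bigl(1+(2\ell_k)^{-C}\bigr)^{\ell_k^{C_3}},$$

which contradicts (22) when $C_3$ is large.

The late updates thus form groups separated by long gaps. A group beginning at $k$ reduces $\Psi$ by at least $1/10-\ell_k^{C_3}\varepsilon_k\ge1/20$. Since $\Psi\ge0$, there are finitely many updates.

Finally, $B_k$ is eventually constant, so $\tau_k\to0$. As the test in (4) eventually always fails, $d_k^TAd_k\le o(\|d_k\|^2)$. Hence $f(x_k+d_k)-f_k\le-(1-o(1))h_k$, and the unit step satisfies (5). □

**Lemma 6** *Suppose that $\omega_k/h_k$ is negligible. Then $B_k$ and $H_k$ are bounded, and every large $k$ is an update with $\alpha_k=1$. The eigenvalues of $AH_k$ converge, and*

$$\|g_{k+1}\|/\|g_k\|\to0,\qquad B_{k+1}-B_k\to0.\tag{23}$$

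*Proof* By (16) and (18), $E_{k+1}\le(1-\ell_k^{-C})E_k$ for large $k$. By (10) and (16), $\log(1/E_k)\le C\ell_k$. Therefore at most $t^C$ indices satisfy $\ell_k\le t$. It follows that negligible sequences are summable, and that their tail sums are again negligible.

By (19), $G_k$ converges to a matrix $G^*$ with $\|G_k-G^*\|\le\varepsilon_k$. Since $G_k\succeq\ell_k^{-C}I$, taking one sufficiently large $k$ shows that $G^*\succ0$.

By Lemma 3, each $\nu_i$ moves toward $1$ up to summable errors, so it converges. A positive $\nu_i$ is at least $\ell_k^{-C}$ at iteration $k$, and all later errors add up to a negligible amount. Its limit is therefore positive. Thus the positive $\lambda_i$ stay in a compact subset of $(0,\infty)$, which gives

$$cG_k\preceq B_k\preceq CG_k.$$

So $B_k$ and $H_k$ are bounded, and all the eigenvalues converge.

Now $d_k^TAd_k=\sum_i\lambda_iw_i\ge ch_k$ for large $k$, while $\tau_k\to0$. Hence every large $k$ is an update. The decrements in (14) are summable and $\omega_k=o(h_k)$, so $\sum_iw_i(\lambda_i-1)^2=o(h_k)$. This is the Dennis–Moré condition [15]:

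$$\|(A-B_k)d_k\|=o(\|d_k\|).$$

It gives $f(x_k+d_k)-f_k=-(1/2+o(1))h_k$. Since $\sigma(2+\mu)<1$, the unit step is accepted. Then $y_k=B_ks_k+o(\|s_k\|)$, which yields (23). □

**Theorem 1** *Under Assumption 1, every infinite run of Algorithm 1 converges to a stationary point $x^*$. The matrices $B_k$ and $B_k^{-1}$ are bounded, and $\alpha_k=1$ for all large $k$. Exactly one of the following holds.*

*(a) Every large $k$ is an update, and $x_k\to x^*$ Q-superlinearly.*

*(b) There are finitely many updates, and $F_{k+1}/F_k\to1$.*

*If $1/2$ is a Łojasiewicz exponent at $x^*$, then (a) holds.*

*Proof* Combine Lemmas 1 and 4–6. In the situation of Lemma 6, $\|s_{k+1}\|/\|s_k\|\to0$. Hence $\|x_k-x^*\|/\|s_k\|\to1$, and the convergence is Q-superlinear.

If $\theta=1/2$, then (7) and the boundedness of the matrices give $F_k-F_{k+1}\ge cF_k$, which excludes (b). □

**Remark 3** The exponent is $1/2$ under the Morse–Bott condition: the stationary points near $x^*$ form a manifold whose tangent space at $x^*$ is $\ker A$. Indeed, if $\delta$ is the distance from $x$ to this manifold, then $\|g(x)\|\ge c\delta$ and $|f(x)-f^*|\le C\delta^2$ near $x^*$. See [16] for this condition at minimizers.

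### 3.4 Avoidance of strict saddle points

**Assumption 2** The gradient $g$ does not agree with an affine map on any set of positive measure.

A *state* is a pair $(x,B)$ with $B$ symmetric positive definite. Null sets of states refer to Lebesgue measure. For $\alpha>0$, put $s=-\alpha B^{-1}g(x)$ and $y=g(x+s)-g(x)$, and define

$$\mathcal S_\alpha(x,B)=(x+s,B),\qquad \mathcal U_\alpha(x,B)=(x+s,U(B,s,y)).$$

The second map is defined on the open set where $y^Ts>0$. As in [10], we pass from local to global statements by taking preimages of null sets.

**Lemma 7** *Under Assumption 2, the differentials of $\mathcal S_\alpha$ and $\mathcal U_\alpha$ are nonsingular almost everywhere. Consequently, preimages of null sets under these maps are null.*

*Proof* The second assertion follows from the first by the inverse function theorem. The Jacobian determinant of $\mathcal S_\alpha$ is $\det(I-\alpha B^{-1}\nabla^2f(x))$. For each $x$ this is a nonzero polynomial in $B^{-1}$.

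For $\mathcal U_\alpha$, put $B^+=U(B,s,y)$ and $X=B^+-\nabla^2f(x)$. Note that

$$B^+s=y,\qquad B^+=B+\frac{\alpha gg^T}{g^Ts}+\frac{yy^T}{y^Ts}.\tag{24}$$

Let $(\delta x,\delta B)$ lie in the kernel of the differential. Then $\delta s=-\delta x$ and $\delta y=-\nabla^2f(x)\delta x$. The first identity in (24) gives $X\delta x=0$. If $X$ is nonsingular, then $\delta x=0$, and the second identity gives $\delta B=0$.

It remains to show that $X$ is nonsingular almost everywhere. Fix $x$ with $g(x)\ne0$. The map $B\mapsto s$ is a submersion, and by Assumption 2 the vector $z=y-\nabla^2f(x)s$ is nonzero for almost every $s$.

On the fiber over such an $s$, (24) shows that $X$ is a translate of $B$. So $X$ ranges over a relatively open subset of the affine space $\{X=X^T:Xs=z\}$. This space contains a nonzero multiple of a symmetric orthogonal matrix. Thus $\det X$ is a nonzero polynomial on it, and Fubini's theorem completes the proof. □

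The map $\mathcal U_1$ is undefined at stationary points, so we treat its orbits by a direct cone argument.

**Lemma 8** *Under Assumption 1, the states whose orbits under $\mathcal U_1$ have all of the following properties form a null set:*

- *$x_k$ converges to a strict saddle point;*
- *$B_k$ and $H_k$ are bounded, and (23) holds;*
- *the eigenvalues of $\nabla^2f(x_k)H_k$ converge,*

*provided that Assumption 2 also holds.*

*Proof* Put $T_k=I-\nabla^2f(x_k)H_k$. This matrix is self-adjoint for the norm $|v|_k=(v^TH_kv)^{1/2}$. Its eigenvalues converge, and at least one limit exceeds $1$.

For an integer $\Gamma$, rational numbers $1<a<b$ and $\eta>0$, let $W$ be the Borel set of states whose orbits satisfy, for all $k\ge0$,

$$\|x_k\|,\|B_k\|,\|H_k\|\le\Gamma,\qquad \|g_k\|\le\eta,\qquad \|g_{k+1}\|\le\eta\|g_k\|,\qquad \|H_{k+1}-H_k\|\le\eta,$$

and for which each $T_k$ has an eigenvalue of modulus at least $b$ and none with modulus in $(a,b)$.

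We shall choose $\eta$ small in terms of $(\Gamma,a,b)$. Every orbit in the statement enters one of these countably many sets. By Lemma 7, it suffices to show that $W$ is null. The constants below do not depend on $\eta$.

Take two orbits starting in $W$ with the same initial matrix, and mark the second by primes. Put

$$D_k=g_k-g_k',\qquad M_k=\max\{\|g_k\|,\|g_k'\|\},$$

$$r_k=M_k\bigl(\|x_k-x_k'\|+\|H_k-H_k'\|\bigr).$$

Then $s_k-s_k'=-H_kD_k+O(r_k)$. Write $y_k$ and $y_k'$ as mean Hessians applied to the steps. These mean Hessians differ by $O(\|x_k-x_k'\|+\|s_k-s_k'\|)$, so

$$D_{k+1}=T_kD_k+O(\eta\|D_k\|+r_k).\tag{25}$$

Formula (8) depends only on $(H_k,s_k/\|s_k\|,y_k/\|s_k\|)$. Since $y_k^Ts_k\ge\|s_k\|^2/\Gamma$, these triples lie in a compact set on which (8) is Lipschitz. The triples of the two orbits differ by at most $C(\|D_k\|+r_k)/M_k$, and so do $x_{k+1}$ and $x_{k+1}'$. Using $M_{k+1}\le\eta M_k$, we obtain

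$$r_{k+1}\le C\eta(\|D_k\|+r_k).\tag{26}$$

Let $Q_k$ be the spectral projector of $T_k$ for the eigenvalues of modulus at least $b$. The spectral gap gives $\|Q_{k+1}-Q_k\|\le C\eta$. Put $u_k=|Q_kD_k|_k$, and suppose that

$$u_k>0,\qquad |(I-Q_k)D_k|_k\le u_k,\qquad r_k\le\sqrt\eta\,u_k.\tag{27}$$

Then (25) and (26) give

$$u_{k+1}\ge(b-C\sqrt\eta)u_k,\qquad |(I-Q_{k+1})D_{k+1}|_{k+1}\le(a+C\sqrt\eta)u_k,\qquad r_{k+1}\le C\eta u_k.$$

For small $\eta$, condition (27) persists and $u_k$ grows geometrically. As $D_k\to0$, (27) cannot hold at $k=0$.

Fix $(x_0,B_0)\in W$. Choose a unit vector $z$ with $\nabla^2f(x_0)z=\lambda B_0z$ and $|1-\lambda|\ge b$. Then $\nabla^2f(x_0)z$ lies in the range of $Q_0$ and has norm at least $(b-1)/\Gamma$.

If $x_0-x_0'$ is nonzero, sufficiently short, and sufficiently close in direction to $z$, then

$$|(I-Q_0)D_0|_0\le u_0,\qquad u_0\ge c\|x_0-x_0'\|,\qquad r_0\le\eta\|x_0-x_0'\|.$$

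So (27) holds at $k=0$, and hence $(x_0',B_0)\notin W$. Thus no point of the slice $\{x:(x,B_0)\in W\}$ is a Lebesgue density point of it. Every slice is null, and therefore $W$ is null. □

**Theorem 2** *Let Assumptions 1 and 2 hold. For almost every $(x_0,B_0)$, Algorithm 1 stops at or converges to a point $x^*$ with*

$$\nabla f(x^*)=0,\qquad \nabla^2f(x^*)\succeq0.$$

*Proof* By Theorem 1, we need only exclude strict saddle points. We identify three null sets of states.

The first consists of the states $(x,B)$ in which $x$ is a strict saddle point. Near such a point the Hessian is nonzero, so the stationary points lie in a $C^1$ hypersurface. This set is therefore null.

The second is the set in Lemma 8.

The third consists of the states from which iteration of $\mathcal S_1$ converges to a strict saddle point. Here we use [10, Theorem 2]: if a $C^1$ map of $\mathbb R^n$ has an invertible differential almost everywhere, then the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.

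By Lemma 7 and Fubini's theorem, this result applies to $x\mapsto x-B^{-1}g(x)$ for almost every $B$. At a strict saddle point, the differential of this map has an eigenvalue greater than one. The third set is Borel, so it is null by Fubini's theorem.

By Lemmas 4–6, a run that stops at or converges to a strict saddle point enters one of these three sets after finitely many iterations. Each iteration applies $\mathcal S_{\rho^j}$ or $\mathcal U_{\rho^j}$ for some $j$. There are countably many finite compositions of these maps, and Lemma 7 applies to each. □

**Corollary 1** *The conclusions of Theorems 1 and 2 hold for every real analytic function with bounded level sets.*

*Proof* Assumption 1 holds. If Assumption 2 fails, analyticity implies that $f$ is quadratic. A quadratic with bounded level sets is strictly convex and has no saddle point. □

**Remark 4** Formula (6) entered the proofs only through the logarithmic matrix bounds in Proposition 1, and through the fact that $\tau_k\to0$ when the matrices are bounded and $g_k\to0$. The results therefore also apply to the original threshold $\kappa\|g_k\|^\gamma$, $\gamma>0$, for those runs that satisfy $\|B_{k+1}\|+\|H_{k+1}\|\le Cm_k^C$ at updates. The threshold (6) makes this condition automatic.

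## 4 An application

Let $M$ be a symmetric positive semidefinite $m\times m$ matrix of rank $r\ge2$, and consider

$$f(V)=\tfrac14\|VV^T-M\|_F^2,\qquad V\in\mathbb R^{m\times r}.$$

This polynomial has bounded level sets. It is invariant under $V\mapsto VQ$ for orthogonal $Q$, so no nonzero stationary point is isolated or has a nonsingular Hessian. Its landscape is known (see [17]), and we recall the short argument.

**Corollary 2** *For almost every initial point and initial matrix, Algorithm 1 applied to this function stops at, or converges Q-superlinearly to, a matrix $V^*$ with $V^*(V^*)^T=M$.*

*Proof* At a stationary point, $MV=VV^TV$. Thus $M$ and $VV^T$ agree on the range of $V$. If $V$ has rank $r$, it follows that $VV^T=M$.

Otherwise there are unit vectors $z$ and $u$ with $Vz=0$, $V^Tu=0$ and $Mu=\lambda u$ for some $\lambda>0$. Then

$$f(V+tuz^T)=f(V)-\lambda t^2/2+t^4/4,$$

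so $V$ is a strict saddle point. By Corollary 1, almost every run therefore stops at or converges to a solution $V^*$.

The Hessian form at $V^*$ is $\Delta\mapsto\frac12\|V^*\Delta^T+\Delta(V^*)^T\|_F^2$. Its kernel consists of the matrices $V^*K$ with $K$ skew-symmetric, which is the tangent space to the solution set. Remark 3 and Theorem 1 give the superlinear rate. □

## 5 Conclusions

With the threshold (6), the cautious BFGS method converges on every real analytic function with bounded level sets, and for almost all initial data its limit is second-order stationary. The convergence is superlinear at limits with Łojasiewicz exponent $1/2$, whether or not they are isolated.

The results have three limitations. The exceptional set is null in the pair $(x_0,B_0)$, so Theorem 2 makes no claim for one prescribed matrix such as $B_0=I$. At limits where the exponent $1/2$ fails, the updates may stop, and the convergence is then sublinear. Finally, the analysis is asymptotic: we give no bound on the time spent near a saddle point, and we report no numerical experiments.
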